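\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\title{An Open Set of Stable Markovian Queueing Systems with\\ Nowhere Differentiable Equilibrium Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for computing Markov chain equilibrium gradients presuppose that the gradient exists. For a queueing model specified by finitely many exponential rates, one might expect this to follow from stability at all nearby rates. In this paper, we show that it does not. We consider ten queues whose rates depend only on which servers are idle. We construct an open set of strictly positive rates on which the system is positive recurrent and the equilibrium mean queue length is finite, continuous, and nowhere differentiable. The set includes systems of identical servers fed by a randomized dispatcher, so that the policy gradient fails to exist on an open set of stabilizing policies. The same can happen for any higher moment, or for all the equilibrium probabilities at once, and any prescribed H\"older condition can fail at every point. Truncation approximates the equilibrium reward uniformly on our set, but every convergent smooth approximation has unbounded derivatives at a generic parameter value. Our approach combines regeneration and Lyapunov bounds with a chaotic fluid limit.
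\end{abstract}

\section{Introduction}

Let $X=(X(t):t\ge0)$ be an irreducible positive recurrent Markov jump process on a countable state space $S$, whose rate matrix $Q(\theta)$ depends smoothly on a parameter $\theta$. If $\pi(\theta)$ is its equilibrium distribution and $r:S\to\mathbb{R}_+$, then the long-run average reward is
\begin{align*}
\alpha(\theta)=\sum_{x\in S}\pi(\theta,x)r(x).
\end{align*}
Sensitivity analysis, the delta method, and policy gradient algorithms all rest on $\alpha'(\theta)$. \citet{MG} show how to compute this derivative, with rigorous error bounds, from a finite truncation of $S$. Their bounds on a cycle reward need one Lyapunov inequality. Their bounds on its derivative need two more, along with the assumption that the derivative exists. This raises the question of whether the gradient really requires more than the equilibrium itself does.

If the rates may depend on the state in an arbitrary way, pathologies can be built in by hand. The usual queueing models are far more rigid. In a Jackson network, or a Markovian priority network, $S=\mathbb{Z}_+^d$, the jumps are bounded, and the rates depend on the state only through the set of empty queues. Such a process is specified by finitely many numbers. \citet{MM} prove that its equilibrium probabilities are analytic in these numbers when there is a Lyapunov function with bounded increments; see also \citet{FMM}. Sufficient conditions for differentiability in more general chains appear in \citet{GL}, \citet{HHW}, and \citet{RG}, and recent unbiased gradient estimators also work under sufficient conditions; see \citet{WR}. These results do not decide whether stability and finiteness of $\alpha$, throughout an open set of rates, yield a gradient at even one point of that set.

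This paper shows that they do not; see Theorem \ref{thm1}. The reward is a standard one, such as the number of customers in the system. All rates are strictly positive, and the conclusion survives any sufficiently small perturbation of all of them, so it cannot be removed by a genericity assumption. We are unaware of any earlier example of this kind, even for a single one-parameter family of such queues.

Other negative results are known for related models. \citet{G} proves that exact computation of equilibrium probabilities for random walks in an orthant is undecidable. \citet{GM} and \citet{MMPP} give Markovian queues that are stable but not geometrically ergodic. Failure of differentiability is familiar for deterministic dynamics; see, for example, \citet{B}. \citet{WHG} show that the discounted cost of a chaotic control system can be a fractal function of the policy, and \citet{F} constructs test functions whose stationary mean under a random affine recursion is not differentiable at a given parameter. In these examples the parameter moves the state itself. In ours it only changes a positive rate, so that likelihood ratios exist and every finite-horizon expected reward is smooth.

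Our construction has three parts. First, a loop of three queues occasionally multiplies a backlog by a large factor, so that a regenerative cycle produces a backlog of size $L$ with a probability that decays as a power of $L$. Second, the backlog is split between two queues, in a proportion that records $\theta$ to accuracy $L^{-1/2}$. Third, it circulates among three pairs of queues while slowly draining, and each transfer applies a tent map to the proportion. The reward earned from the backlog is therefore a Weierstrass-type function of $\theta$, blurred at scale $L^{-1/2}$.

The ingredients have precedents. Induced chains and random branching of fluid paths are due to Malyshev and his collaborators; see \citet{M}. Power laws from random multiplication go back to \citet{K} and appear in queues in \citet{MMPP}, and chaotic fluid models appear in \citet{CSR}. The main difficulty here is that each backlog size contributes a smooth function of $\theta$, and that we must exclude cancellation between sizes without having a formula for any of them. We do this in Sections \ref{sec:fluidreward} and \ref{sec:nonexist}.

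\section{The Queueing Model and its Equilibrium Reward}\label{sec:model}

Let $S=\mathbb{Z}_+^{10}$, with unit vectors $u_1,\dots,u_{10}$. Put $|x|=\sum_i|x_i|$, and let $F(x)=\{i:x_i>0\}$ be the set of busy servers. A \emph{rate vector} $\omega$ consists of arrival rates $\lambda_i(F)$, for $1\le i\le10$, and service rates $\mu_i(F)$, for $i\in F$, where $F$ ranges over the subsets of $\{1,\dots,10\}$. The process $X$ jumps from $x$ to $x+u_i$ at rate $\lambda_i(F(x))$ and, if $x_i>0$, to $x-u_i$ at rate $\mu_i(F(x))$. We single out the rate
\begin{align*}
\theta=\lambda_5(F_*),\qquad F_*=\{4,5,6\}.
\end{align*}

Fix an integer $k\ge0$, and put $r(x)=|x|^kI(x\ne0)$, $\kappa=k+1$, and $e(x)=1$. If $\tau$ is the first time at which $X$ jumps into $0$, then
\begin{align}
\alpha=\frac{w(r)}{w(e)},\qquad\text{where}\quad w(f)=\E_0\int_0^\tau f(X(t))\,dt.
\label{eq:ratio}
\end{align}
As in \citet{MG}, the truncation approximation $\alpha_n$ is obtained by also stopping both integrals when $X$ leaves $A_n=\{x:|x|\le n\}$.

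\begin{theorem}\label{thm1}
For each $k\ge0$ and $\beta\in(0,1)$ there is a non-empty open box $U$ of strictly positive rate vectors, which includes vectors with all service rates equal to $1$, such that the following hold.
\begin{enumerate}
\item[(a)] $X$ is irreducible and positive recurrent for every $\omega\in U$. The reward $\alpha$ is bounded and continuous on $U$, and $\sup_U|\alpha_n-\alpha|=O(n^{-a})$ for some $a>0$.
\item[(b)] Take any $\omega\in U$, and let $\theta$ vary about its value $\theta_0$ with all other rates fixed. Then, for either choice of sign and all sufficiently small $\delta>0$,
\begin{align*}
\sup_{0\le h\le\delta}|\alpha(\theta_0\pm h)-\alpha(\theta_0)|\ge\delta^\beta.
\end{align*}
In particular, $\alpha$ is differentiable at no point of $U$.
\item[(c)] If $k=0$, then (b) also holds with $\pi(\cdot,y)$ in place of $\alpha$, for every $y\in S$.
\end{enumerate}
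\end{theorem}

\begin{remark}
When all service rates equal $1$, the model consists of ten identical exponential servers and one Poisson stream of sufficiently high rate. A dispatcher observes which servers are idle, and then randomly routes or rejects each arrival. Up to a constant factor, $\theta$ is one of the routing probabilities.
\end{remark}

We now describe $U$. Divide the queues into seven \emph{groups}: the single queues $1,2,3,4$ and the pairs $G_0=\{5,6\}$, $G_1=\{7,8\}$, $G_2=\{9,10\}$. The subscripts of the pairs are read modulo $3$. Draw the arrows
\begin{align*}
1\to2\to3\to1,\qquad 1\to4\to G_0,\qquad G_0\to G_1\to G_2\to G_0,
\end{align*}
and call $g'$ a \emph{successor} of $g$ if $g\to g'$. The \emph{nominal} rate vector has all service rates equal to $1$, and $\lambda_1(\emptyset)=1$. For each arrow $g\to g'$, and each $F\subseteq g\cup g'$ that meets $g$, the queues in $g'$ have the following nominal arrival rates:
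\begin{center}
\begin{tabular}{ll}
$1\to2$ & $p$ if $F=\{1\}$, and $m$ if $F=\{1,2\}$;\\
$2\to3$, $3\to1$, $1\to4$ & $2$;\\
$4\to G_0$ & $(3/2,\,3/2)$;\\
$G_j\to G_{j+1}$ & $(1+1.9q,\,1+0.1q)$ if both queues of $G_j$ are busy,\\
& $(1+0.05q,\,1+0.95q)$ if only one is.
\end{tabular}
\end{center}
All other nominal arrival rates are $0$. Here $p=m^{-\kappa-2a}$. The set $U$ consists of the strictly positive rate vectors whose entries all differ from the nominal ones by less than $\varepsilon$.

The parameters are chosen in the order $q\in(0,1)$, $a>0$, $m\ge4$, $\varepsilon>0$. They are taken sufficiently close to $1,0,\infty,0$ respectively, given the earlier choices. We put $\gamma=\beta/1000$ and require from the outset that
\begin{align}
q^{2\kappa}\ge1.7^{-\gamma},\qquad a\le\gamma.
\label{eq:q}
\end{align}

We use two kinds of constants. The letter $C$ denotes constants that depend only on $k$ and $q$ (and $C_s$ may also depend on $s$). It is essential that these do not depend on $a$, $m$, or $\varepsilon$. The constants implicit in $O(\cdot)$ and $\gtrsim$, and the thresholds implicit in ``large $|x|$'' and ``small $\delta$'', may depend on all four parameters, but are uniform over $U$. For $X$ started at $x$, an event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(|x|^{-s})$ for every $s$. We write $\|\cdot\|_s$ for the $L^s$ norm, and call $Qf$ the \emph{drift} of $f$.

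\section{The Fluid Approximation to a Single Stage}\label{sec:stage}

For $x\ne0$, put $x^*=\max_ix_i$. The \emph{label} of $x$ is the group $g$ containing its first largest coordinate, and $d(x)$ is the largest coordinate outside $g$. We call $x$ \emph{clean} if $d(x)\le(x^*)^{a/2}$. The \emph{stage} starting from $x$ lasts until the first time $\sigma$ at which all queues in $g$ are empty, and it earns the reward $\cR=\int_0^\sigma r(X(t))\,dt$.

Let $Z$ be the number of customers that are neither in $g$ nor in a successor of $g$. The nominal rates have the following properties before time $\sigma$.
\begin{enumerate}
\item[(i)] The queues counted in $Z$ have nominal arrival rate $0$. So $Z$ increases at rate at most $8\varepsilon$, and decreases at rate at least $1-\varepsilon$ when positive.
\item[(ii)] The queues in $g$ have nominal arrival rate $0$, unless $Z>0$ and all successors of $g$ are empty.
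\item[(iii)] If $g=\{1\}$ and one of the queues $2,4$ is busy, then the other has nominal arrival rate $0$.
\end{enumerate}
Also, the total nominal arrival rate never exceeds $m$.

If $f$ has bounded increments, then $M(t)=f(X(t))-\int_0^t(Qf)(X(s))\,ds$ is a martingale with bounded jumps and jump rates. Hence $\exp(\pm cM(t)-c\varepsilon t)$ is a supermartingale for small $c>0$. Apply the maximal inequality from each integer time, and bound the number of jumps in a unit interval by a Poisson variable. This shows that w.o.p.
\begin{align}
|M(t)-M(s)|\le\varepsilon(t-s)+\log^2|x|\qquad\text{for all }0\le s\le t\le|x|^2.
\label{eq:mart}
\end{align}

\begin{proposition}\label{prop1}
Let $x$ have label $g$.
\begin{enumerate}
\item[(a)] Both $\sigma$ and the number of jumps in $[0,\sigma]$ have $L^s$ norm $O(|x|)$, for every $s\ge1$. If $x$ is clean, then w.o.p. $\sigma\le2|x|$ and $|X(\sigma)|\le3m|x|$.
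\item[(b)] W.o.p., $d(X(\sigma))\le(d(x)-0.99x^*)^++2\log^2|x|$, where $d(0)=0$. If $d(x)\le x^*/2$, then w.o.p. either $|X(\sigma)|\le|x|^{1/2}$, or $X(\sigma)$ is clean and its label is a successor of $g$.
\item[(c)] If $x$ is clean, $g=\{3\}$, and $|x|$ is large, then $X(\sigma)$ is a multiple of $u_1$ with probability at least $1-100\varepsilon$.
\item[(d)] Let $x=Lu_1$ with $L$ large. With probability at least $p/4$, $X(\sigma)$ is clean with label $2$ and $X_2(\sigma)\ge mL/2$. With probability at least $1-2p$, it is clean with label $4$ and $L/2\le X_4(\sigma)\le|X(\sigma)|\le10L$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (i) and (ii), the function $f_0=\sum_{i\in g}x_i+2mZ$ has drift at most $-0.9$ before $\sigma$. So, if $\mathcal N(t)$ counts the jumps, then $\exp(cf_0(X(t))+c'(t+\mathcal N(t)))$ is a supermartingale up to $\sigma$, for suitably small $c,c'>0$. This gives the moment bounds in (a), and shows that $\sigma\le|x|^2$ w.o.p. For clean $x$ we have $f_0(x)=|x|(1+o(1))$. The rest of (a) follows from (\ref{eq:mart}), applied to $f_0$ and to $|\cdot|$.

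As for (b), each coordinate has drift at least $-1-\varepsilon$, so $\sigma\ge0.999x^*$ w.o.p. Let $f$ be a coordinate counted in $Z$ or, when $g=\{1\}$, the function $x_2\wedge x_4$. By (i) and (iii), $f$ has drift at most $-1+3\varepsilon$ whenever it is positive. Apply (\ref{eq:mart}) from the last time at which $f$ left $0$, or from time $0$ if there is no such time. We find that w.o.p.
\begin{align}
f(X(t))\le(f(x)-0.999t)^++2\log^2|x|\qquad\text{for }t\le\sigma.
\label{eq:stray}
\end{align}
At time $\sigma$, this bounds all coordinates outside a single successor of $g$. Both assertions of (b) follow.

For (c), put $f=80\varepsilon+(2^Z-1-80\varepsilon)(0.9)^{x_3}\ge0$. Before $\sigma$, its drift is at most $(0.9)^{x_3}(8\varepsilon-80\varepsilon/10)=0$ when $Z=0$, and at most $(0.9)^{x_3}2^Z(8\varepsilon-(1-\varepsilon)/2+1/8)<0$ when $Z>0$. At time $\sigma$ we have $f=2^Z-1$. So $Z>0$ at that time with probability at most $f(x)\le100\varepsilon$.

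For (d), first use the nominal rates and let queue $1$ have infinitely many customers. Then $(X_2,X_4)$ moves on the two half-axes, and escapes to infinity along one of them. It escapes along the $x_2$-axis with probability
\begin{align*}
\frac{p(1-1/m)}{p(1-1/m)+1}\in[p/2,p].
\end{align*}
Given a level $l$, choose a time by which the process is beyond $l$ on its final half-axis with probability at least $1-p/100$. For small $\varepsilon$ and large $L$, the actual process can be coupled to agree with the nominal one until that time, with probability at least $1-p/100$.

Let $i\in\{2,4\}$ be the queue that is then beyond $l$, and let $i'$ be the other. While $f=x_i-m(x_{i'}+Z)$ is positive and $t<\sigma$, its drift is at least $m-2$ if $i=2$, and at least $0.9$ if $i=4$. If $l$ is large enough in terms of $m$ and $p$, then $f$ remains positive until $\sigma$ with probability at least $1-p/100$. The drift of $x_4$ is at most $2+\varepsilon$, and $0.999L\le\sigma\le2L$ w.o.p. So (\ref{eq:mart}) and (b) yield (d).
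\end{proof}

Now let $g\ne\{1\}$, so that $g$ has a unique successor $g'$. For $\emptyset\ne E\subseteq g$, put $B=E\cup g'$. Let $X^E$ be the process in which the queues in $B$ are always treated as busy, and are allowed to become negative. Its coordinates outside $B$ form a Markov process, called the \emph{induced chain}. By (i) and (ii), the induced chain has arrival rates below $\varepsilon$. It is therefore positive recurrent, and its equilibrium distribution gives mass at least $1-C\varepsilon$ to $0$.

Let $b^E\in\mathbb{R}^B$ be the drift of the coordinates in $B$, averaged over this distribution. The rate $m$ does not occur in $X^E$, so $b^E$ is within $C\varepsilon$ of the nominal drift at $F=B$. Moreover, for $t_1\ge1$ and $s\ge2$,
\begin{align}
\Big\|\sup_{t\le t_1}|X^E_B(t)-X^E_B(0)-b^Et|\Big\|_s\le C_s\big(t_1^{1/2}+|X^E_{B^c}(0)|\big).
\label{eq:regen}
\end{align}
To see this, uniformize $X^E$ at rate $100$, and cut its path at the ticks after which the induced chain is at $0$. The number of ticks in the initial piece has $L^s$ norm at most $C_s(1+|X^E_{B^c}(0)|)$. The later pieces are i.i.d., and their numbers of ticks have an exponential moment bounded by an absolute constant. The increments of $X^E_B(t)-b^Et$ over these pieces have mean zero. Doob's inequality and the Marcinkiewicz--Zygmund inequality bound the maximum of their partial sums by $C_st_1^{1/2}$ in $L^s$. The largest oscillation within a piece has $L^s$ norm at most $C_st_1^{1/s}$.

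For $y\in\mathbb{R}_+^g$, the \emph{fluid path} starts with content $y$ in $g$ and nothing elsewhere. It moves with velocity $b^g$ until a queue in $g$ is empty. If $g$ is a pair, it then moves with velocity $b^{\{i\}}$ until the other queue $i$ is empty. Let $\Phi_g(y)$ be the final content of $g'$, and let $\phi_g(y)$ be the integral of $|\cdot|^k$ along the path. These functions are homogeneous of degrees $1$ and $\kappa$.

\begin{proposition}\label{prop2}
Let $x$ be clean with label $g\ne\{1\}$, and put $y=x_g$. For each $s\ge2$ and all large $|x|$,
\begin{align*}
\|X_{g'}(\sigma)-\Phi_g(y)\|_s\le C_s|y|^{1/2},\qquad\|\cR-\phi_g(y)\|_s\le C_s|y|^{\kappa-1/2}.
\end{align*}
W.o.p., all queues in $g'$ are busy throughout $[|x|^a,\sigma]$, and $X(\sigma)$ is clean with label $g'$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop1}(a), it suffices to work on an event that holds w.o.p. For $i\in g'$, the function $x_i-4Z$ has drift at least $0.04$ before $\sigma$, whether or not $Z=0$. Its initial value is at least $-32|x|^{a/2}$. So (\ref{eq:mart}) shows that $X_i>0$ on $[t_0,\sigma]$, where $t_0=|x|^a$. During $[0,t_0]$, the process moves a distance $O(|x|^a)$.

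Let $\sigma_1$ be the first time from $t_0$ on at which a queue in $g$ is empty. If $g$ is a pair, let $\sigma_2$ be the first time from $\sigma_1$ on at which the other queue $i$ is empty. Otherwise, put $\sigma_2=\sigma_1$. Then $X$ agrees with a copy of $X^g$ on $[t_0,\sigma_1]$, and with a copy of $X^{\{i\}}$ on $[\sigma_1,\sigma_2]$.

By (\ref{eq:stray}), $Z=O(|x|^a)$ throughout the stage. By (ii), the same argument applies after $\sigma_1$ to the queue that emptied first. The negative drift of $f_0$ then gives $\sigma-\sigma_2=O(|x|^a)$. For large $|x|$, all of these errors are smaller than $|y|^{1/2}$.

It remains to apply (\ref{eq:regen}), with $t_1=2|x|$, to the two copies. The draining queues have velocities within $C\varepsilon$ of $-1$. Hence a deviation $\Delta$ from linear motion changes the emptying times, and the whole path, by at most $C\Delta$. This remains true if the order of emptying is reversed, because the second segment then lasts at most $C\Delta$ in both paths. The two norm bounds follow. Since $|\Phi_g(y)|\ge|y|/2$, the first bound and Proposition \ref{prop1}(b) give the assertion about $X(\sigma)$.
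\end{proof}

We record the form of these maps. For $g=\{2\},\{3\},\{4\}$, the ratio $|\Phi_g(y)|/y$ is within $C\varepsilon$ of $1$. For the content $y=(y_1,y_2)$ of a pair, define the \emph{imbalance} $z(y)=(y_1-y_2)/|y|$. With $z=z(y)$, write
\begin{align*}
|\Phi_{G_j}(y)|=q_j(z)|y|,\qquad z(\Phi_{G_j}(y))=T_j(z),\qquad\phi_{G_j}(y)=\phi_j(z)|y|^\kappa.
\end{align*}
Under the nominal rates,
\begin{align*}
\Phi_{G_j}(y)=q\,(y_1\wedge y_2)\,(1.9,\,0.1)+q\,|y_1-y_2|\,(0.05,\,0.95),
\end{align*}
and the fluid path lasts for time $y_1\vee y_2$. So the nominal values of $q_j$, $T_j$, and $\phi_j$ are $q$, $T$, and $\phi$, where
\begin{align}
T(z)=0.9-1.8|z|,\qquad q^k\,\frac{1+|z|}2\le\phi(z)\le\frac{1+|z|}2.
\label{eq:tent}
\end{align}

For $\omega\in U$, the map $\Phi_{G_j}$ is continuous, and is linear on each of two cones, with coefficients within $C\varepsilon$ of the nominal ones. Hence $q_j,T_j,\phi_j$ are within $C\varepsilon$ of $q,T,\phi$, and $q_j$ has Lipschitz constant $C\varepsilon$. The map $T_j:[-1,1]\to[-1,1]$ is continuous, and is smooth except at one turning point $c_j$, with $|c_j|\le C\varepsilon$. For small $\varepsilon$,
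\begin{align}
q^2\le q_j\le q^{1/2},\qquad1.79\le|T_j'|\le2,\qquad|T_j''|\le1,\qquad0\le\phi_j\le2,
\label{eq:maps}
\end{align}
and $\phi_j$ has a Lipschitz constant that depends only on $k$. None of $q_j,T_j,\phi_j$ depends on $\theta$, because $F_*$ does not occur in the processes $X^E$ that define them.

For $g=\{4\}$, write
\begin{align*}
|\Phi_g(L)|=\rho(\theta)L,\qquad z(\Phi_g(L))=\zeta(\theta),\qquad\phi_g(L)=\psi(\theta)L^\kappa.
\end{align*}
The induced chain does not involve $\theta$. So $b^g=(b_4,b_5,b_6)$, which is near $(-1,\frac12,\frac12)$, depends on $\theta$ only through $b_5$, and $b_5$ is affine in $\theta$ with slope in $[1-C\varepsilon,1]$. It follows that $\rho$ and $\psi$ have Lipschitz constant $C$, and that $\zeta=(b_5-b_6)/(b_5+b_6)$ satisfies
\begin{align}
1/2\le\zeta'(\theta)\le2.
\label{eq:zeta}
\end{align}

\section{A Lyapunov Bound for the Equilibrium Reward}\label{sec:lyap}

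Let $Y_0,Y_1,\dots$ be the states at which successive stages start, with absorption at $0$. Note that $X$ can enter $0$ only at the end of a stage. Let $\nu(x)$ be the expected number of stages that start at $x\neq0$ during one cycle from $0$ back to $0$. Put $v(0)=0$, and
\begin{align*}
v(x)=\E_x\int_0^\tau r(X(t))\,dt\quad(x\ne0),\qquad\bar H=\frac3{1-q^{\kappa/2}}.
\end{align*}
Let $\bar\nu(L)$ be $L^\kappa$ times the sum of $\nu(x)$ over the clean states $x$ with label $4$ and $x_4=L$.

\begin{proposition}\label{prop3}
\begin{enumerate}
\item[(a)] $\E_x\tau=O(|x|)$ and $v(x)=O(|x|^\kappa)$ for $x\ne0$, and $\sum_x\nu(x)|x|^{\kappa+a}=O(1)$.
\item[(b)] For every $s$, the sum of $\nu(x)|x|^s$ over the states that are not clean is $O(1)$.
\item[(c)] If $x$ is clean and its label $g$ is a pair, then $v(x)\le\bar H|x_g|^\kappa+O(1)$.
\item[(d)] $\sum_{L>R}\bar\nu(L)\gtrsim R^{-3a}$ for $R\ge1$.
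\end{enumerate}
\end{proposition}

\begin{proof}
Put $s=\kappa+a$ and $\Gamma=4\cdot10^{\kappa+1}$. For large $|x|$, let $V(x)$ be $|x|^s$ times the weight in the table below. For the other states, let $V(x)=|x|^s$. The last column is an upper bound on the limit superior of $\E_xV(Y_1)/|x|^s$ as $|x|\to\infty$, uniformly over $U$.
\begin{center}
\begin{tabular}{lll}
State $x$ & Weight & Bound\\\hline
clean, label a pair & $1$ & $q^{s/2}$\\
clean, label $4$ & $\Gamma$ & $2^s$\\
multiple of $u_1$ & $\Gamma^2$ & $10^s\Gamma+2p(3m)^s\Gamma^4$\\
clean, label $3$ & $\Gamma^3$ & $2^s(\Gamma^2+100\varepsilon\,\Gamma^5m^s)$\\
clean, label $2$ & $\Gamma^4$ & $2^s\Gamma^3$\\
other clean, label $1$ & $\Gamma^5m^s$ & $(3m)^s\Gamma^4$\\
not clean, $d(x)\le x^*/2$ & $K_1$ & $O(1)$\\
$d(x)>x^*/2$ & $K_2$ & $K_2/4+O(K_1)$
\end{tabular}
\end{center}
The first seven bounds are immediate from Propositions \ref{prop1} and \ref{prop2}. For the last, Proposition \ref{prop1}(b) gives $d(Y_1)\le x^*/80$ w.o.p., so that $|Y_1|\le|x|/4$ if $Y_1$ is again in the last class. The implied constants in the table do not depend on $K_1$ or $K_2$.

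Recall that $pm^s=m^{-a}$. Choosing $m$ large, $\varepsilon$ small, and then $K_1$ and $K_2$ large makes each bound strictly smaller than the corresponding weight. Hence $\E_xV(Y_1)\le cV(x)$ outside a finite set, for some $c<1$. From any $x$ in that set, the next $|x|$ jumps are all departures with probability bounded below. So the expected number of visits of $(Y_n)$ to the set before absorption is $O(1)$, and $\E_x\sum_nV(Y_n)=O(V(x))$. By Jensen's inequality the argument also applies to $V^{s'/s}$, giving
\begin{align*}
\E_x\sum_n|Y_n|^{s'}=O(|x|^{s'})\qquad\text{for }1\le s'\le\kappa+a.
\end{align*}
A stage from $x$ has expected length $O(|x|)$ and expected reward $O(|x|^\kappa)$, so (a) follows.

For any $s\ge1$, parts (a) and (b) of Proposition \ref{prop1} give $\E_xd(Y_1)^s\le d(x)^s/2+O(|x|)$. Summing over the stages shows that $\sum_x\nu(x)d(x)^s=O(1)$. This proves (b), since $x^*\le d(x)^{2/a}$ when $x$ is not clean.

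Let $l$ be the limit superior of $\sup_Uv(x)/|x_g|^\kappa$ along the states in (c). It is finite by (a). The identity $v(x)=\E_x[\cR+v(Y_1)]$, Proposition \ref{prop2}, and (\ref{eq:maps}) give $l\le2+q^{\kappa/2}l$. So $l<\bar H$, proving (c).

As for (d), Propositions \ref{prop1} and \ref{prop2} provide an $L_*$ with the following property. From $Lu_1$ with $L\ge L_*$, three stages lead to some $L'u_1$ with $L'\ge mL/8$, with probability at least $p/5$. The first four stages of a cycle start at $u_1,u_2,u_3,L_*u_1$ with probability $\gtrsim1$. Let $n$ be the least integer with $(m/8)^n>2R$. After $n$ successful rounds, one more stage leads to a clean state with label $4$ and $x_4>R$, with probability at least $1/2$. For large $m$ we have $p/5\ge(m/8)^{-\kappa-3a}$. Therefore $\sum_{L>R}\bar\nu(L)\gtrsim R^\kappa(p/5)^n\gtrsim R^{-3a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(a)]
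The process is irreducible because all rates are positive. Proposition \ref{prop3}(a) shows that $w(r)$ and $w(e)$ are bounded on $U$, and the holding time at $0$ gives $w(e)\ge1/2$. By Propositions \ref{prop1}(a) and \ref{prop3}(a), a cycle leaves $A_n$ with probability $O(n^{-\kappa-a})$. At that moment its expected remaining reward and length are $O(n^\kappa)$. So truncation changes the numerator and denominator of (\ref{eq:ratio}) by $O(n^{-a})$. Each $\alpha_n$ is obtained from a finite non-singular linear system, and hence is smooth on $U$. Consequently, the uniform limit $\alpha$ is continuous.
\end{proof}

\section{Oscillation and Error Bounds for the Fluid Reward}\label{sec:fluidreward}

An \emph{orbit} is a sequence $(z_j:j\ge0)$ in $[-1,1]$ with $z_{j+1}=T_j(z_j)$. We call it \emph{$n$-regular} if
\begin{align*}
|z_j-c_j|\ge\tfrac1{10}\,2^{-(n-j)^+}\qquad\text{for all }j\ge0.
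\end{align*}
Along such an orbit, put
\begin{align*}
W_j=\prod_{i<j}q_i(z_i)^\kappa,\qquad D_j=\prod_{i<j}|T_i'(z_i)|.
\end{align*}
Thus $W_j$ measures the decay of the reward, and $D_j$ measures the sensitivity to $z_0$. By (\ref{eq:q}) and (\ref{eq:maps}), for $i\le j$,
\begin{align}
1.79^{j-i}\le\frac{D_j}{D_i}\le2^{j-i},\qquad\Big(\frac{D_j}{D_i}\Big)^{-\gamma}\le\frac{W_j}{W_i}\le q^{\kappa(j-i)/2}.
\label{eq:WD}
\end{align}
The total fluid reward $H_j(z)$, from unit content in $G_j$ with imbalance $z$, is the bounded solution of
\begin{align}
H_j(z)=\phi_j(z)+q_j(z)^\kappa H_{j+1}(T_j(z)).
\label{eq:H}
\end{align}
It satisfies $0\le H_j\le\bar H$. We first show that $H_0$ oscillates strongly inside every interval.

\begin{proposition}\label{prop4}
Let $\delta$ be small, and let $\cI\subseteq[-1,1]$ be a closed interval of length $\delta/2$. There exist $n\le5\log(1/\delta)$ and an $n$-regular orbit $(z_j)$ starting in $\cI$ with the following property. For each $N\ge n$, there is an $n$-regular orbit $(\tilde z_j)$ starting in $\cI$, with products $\tilde W_j$ and $\tilde D_j$, such that
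\begin{align*}
|\tilde z_0-z_0|\le\frac C{D_N},\quad\tilde D_N\le CD_N,\quad\tilde W_N\le CW_N,\quad H_0(\tilde z_0)-H_0(z_0)\ge W_N.
\end{align*}
\end{proposition}

\begin{proof}
Put $\cI_0=\cI$. If $c_j$ is interior to $\cI_j$, cut $\cI_j$ at $c_j$ and let $\cI_j'$ be the longer piece. Otherwise, let $\cI_j'=\cI_j$. Set $\cI_{j+1}=T_j(\cI_j')$. As long as no two consecutive steps involve a cut, the length of $\cI_j$ is at least $(\delta/4)(1.79/\sqrt2)^j$. Since $\log(1.79/\sqrt2)>0.23$, cuts occur at both $n-1$ and $n$ for some $n\le5\log(1/\delta)$.

The interval $\cI_n$ contains both $c_n$ and $T_{n-1}(c_{n-1})$, and hence contains $[0.01,0.89]$. For $j<n$, the map $T_{n-1}\circ\dots\circ T_j$ takes a subinterval of $\cI_j'$ monotonically onto $[0.01,0.89]$, with absolute slope at most $2^{n-j}$. So any point of $[0.15,0.7]$ at time $n$ can be pulled back through the intervals $\cI_j'$, and the resulting points satisfy the regularity condition for $j<n$.

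The nominal map $T$ has the fixed point $9/28$ and the two-cycle $\{63/106,\,-9/53\}$. The inverse of its right branch maps $[9/53,63/106]$ into itself. Consider two orbits of $T$, both starting at time $n$. The first stays at $9/28$. The second stays in $[9/53,63/106]$ until time $N$, when it equals $63/106$, and then follows the two-cycle.

Near these orbits, the inverse branches of $T_j$ contract by a factor of at most $1/1.79$, and are within $C\varepsilon$ of those of $T$. For a larger $C$, they therefore map the closed $C\varepsilon$-neighborhood of each point of either orbit into that of the preceding point. Taking nested intersections gives two orbits of $(T_j:j\ge n)$ that remain within $C\varepsilon$ of the nominal ones at all times. We pull these back to time $0$, and call them $(z_j)$ and $(\tilde z_j)$. Both are $n$-regular, and the first does not depend on $N$.

For $j\le N$, the points $z_j$ and $\tilde z_j$ lie on the same side of $c_j$, so $|\tilde z_j-z_j|\le1.79^{-(N-j)}$. These distances have a bounded sum. By (\ref{eq:maps}), the absolute derivative of $T_{N-1}\circ\dots\circ T_0$ is then within a factor $C$ of $D_N$ everywhere between $z_0$ and $\tilde z_0$. Likewise, $|\tilde W_j/W_j-1|\le C\varepsilon\,1.79^{-(N-j)}$ for $j\le N$. This proves the first three inequalities.

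Now iterate (\ref{eq:H}) up to time $N$ along both orbits. Since $W_j\le1.01^{N-j}W_N$, we obtain, for small $\varepsilon$,
\begin{align}
H_0(\tilde z_0)-H_0(z_0)\ge W_N\big(H_N(\tilde z_N)-H_N(z_N)-c(k)\big),
\label{eq:signal}
\end{align}
where $c(k)$ depends only on $k$. As $\varepsilon\to0$, the difference $H_N(\tilde z_N)-H_N(z_N)$ converges, uniformly in $n$, $N$, and $\omega$, to
\begin{align*}
\sum_{i\ge0}q^{\kappa i}\big(\phi(T^i(63/106))-\phi(9/28)\big).
\end{align*}
The function $(1+|z|)/2$ has average $293/424$ on the two-cycle, and the smaller value $37/56$ at the fixed point. By (\ref{eq:tent}), the sum therefore tends to infinity as $q\to1$. We fix $q$ so that it exceeds $c(k)+2$. The last inequality then follows from (\ref{eq:signal}).
\end{proof}

We next compare $H_0$ with the expected reward $v$. The noise in each stage is amplified by all later stages, so the two cannot agree closely. The following bound describes the loss with a constant $C$ and no logarithmic factor in its main term. Section \ref{sec:nonexist} needs both of these features.

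\begin{proposition}\label{prop5}
Let $(z_j)$ be $n$-regular and let $J\ge2n+5$. If $x$ is clean with label $G_0$ and $y=x_{G_0}$, then
\begin{align*}
\big|v(x)-|y|^\kappa H_0(z_0)\big|\le C|y|^\kappa W_J\Big(1+D_J\big(|z(y)-z_0|+|y|^{-1/2}\big)\Big)+O(J).
\end{align*}
\end{proposition}

\begin{proof}
Let $C_0=1+6C_2$, where $C_2$ is the constant of Proposition \ref{prop2} for $s=2$. For a clean $x$ with label $G_j$, put $y=x_{G_j}$, $\ell=|y|$, and
\begin{align*}
\eta=|z(y)-z_j|+C_0\ell^{-1/2},\qquad\xi_j=\frac{W_J}{W_j},\qquad\chi_j=\frac{W_JD_J}{W_jD_j}\ge1.7^{J-j}.
\end{align*}
We prove by backward induction on $j\le J$ that
\begin{align}
|v(x)-\ell^\kappa H_j(z_j)|\le B_j\ell^\kappa(\xi_j+\chi_j\eta)+(J-j+1)K_3,
\label{eq:induct}
\end{align}
where $\bar H\le B_j\le C$ and $K_3=O(1)$. The case $j=0$ is the proposition.

By Proposition \ref{prop3}(c), the left side of (\ref{eq:induct}) is at most $\bar H\ell^\kappa+O(1)$. So (\ref{eq:induct}) holds for $j\ge J-5$ with $B_j=2\bar H$. For smaller $j$, it holds if $\chi_j\eta\ge1$, and also, by the choice of $K_3$, if $\ell$ is not large. We may therefore assume that $\ell$ is large and that
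\begin{align*}
\eta<1/\chi_j\le1.7^{-5-2(n-j)^+}<\tfrac1{10}\,2^{-(n-j)^+}.
\end{align*}
Then $z(y)$ and $z_j$ lie on the same side of $c_j$. Writing $\bar q=q_j(z_j)^\kappa$ and $\bar s=|T_j'(z_j)|$, we have
\begin{align*}
|T_j(z(y))-z_{j+1}|\le(1+\eta)\,\bar s\,|z(y)-z_j|.
\end{align*}

Let $y',\ell',\eta'$ be the quantities defined from $X(\sigma)$ with index $j+1$. Let $\mathcal G$ be the event that $X(\sigma)$ is clean with label $G_{j+1}$ and that $|y'-\Phi_{G_j}(y)|\le\ell^{2/3}$. It holds w.o.p., so $\E_x[v(X(\sigma));\mathcal G^c]=O(1)$. On $\mathcal G$, we have $0.98\ell\le\ell'\le\ell$ and
\begin{align*}
|z(y')-T_j(z(y))|\le3|y'-\Phi_{G_j}(y)|/\ell.
\end{align*}
Proposition \ref{prop2} and the Lipschitz bounds on $q_j$ and $\phi_j$ now give
\begin{align*}
\big|\E_x\cR-\ell^\kappa\phi_j(z_j)\big|+\big|\E_x[\ell'^\kappa;\mathcal G]-\bar q\ell^\kappa\big|\le C\eta\ell^\kappa
\end{align*}
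and
\begin{align*}
\E_x[\ell'^\kappa\eta';\mathcal G]&\le(1+C\eta)\,\bar q\bar s\,\ell^\kappa|z(y)-z_j|+(3C_2+1.1C_0)\ell^{\kappa-1/2}\\
&\le(1+C\eta)\,\bar q\bar s\,\ell^\kappa\eta.
\end{align*}
The last step uses $3C_2+1.1C_0\le1.6C_0\le\bar q\bar sC_0$.

Subtract $\ell^\kappa$ times (\ref{eq:H}) from $v(x)=\E_x[\cR+v(X(\sigma))]$, and use the induction hypothesis on $\mathcal G$. Since $\xi_j=\bar q\xi_{j+1}$ and $\chi_j=\bar q\bar s\chi_{j+1}$, the left side of (\ref{eq:induct}) is at most
\begin{align*}
C\eta\ell^\kappa+(1+C\eta)B_{j+1}\ell^\kappa(\xi_j+\chi_j\eta)+(J-j)K_3+O(1).
\end{align*}
Take $K_3$ at least as large as the last term. Because $\eta<1/\chi_j$, we get (\ref{eq:induct}) with $B_j=(1+C/\chi_j)B_{j+1}+C/\chi_j$. Finally, $\sum_j1/\chi_j\le3$, so the $B_j$ are bounded by a constant that depends only on $k$ and $q$.
\end{proof}

\section{Non-existence of the Derivative}\label{sec:nonexist}

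In this section, all rates other than $\theta$ are fixed, and we write $w(\theta,f)$ and $\E^\theta$. The main step is the following lower bound for the numerator of (\ref{eq:ratio}).

\begin{proposition}\label{prop6}
For small $\delta$, every closed interval of length $\delta$ in the range of $\theta$ contains points $\theta_1,\theta_2$ with
\begin{align*}
w(\theta_2,r)-w(\theta_1,r)\ge\delta^{0.64\beta}.
\end{align*}
\end{proposition}

\begin{proof}
By (\ref{eq:zeta}), the image of the interval under $\zeta$ has length at least $\delta/2$. Proposition \ref{prop4} provides $n$ and $(z_j)$. Define $\theta_1$ by $\zeta(\theta_1)=z_0$, and compute $\nu$ and $\bar\nu$ under $\theta_1$.

Put $L_0=\delta^{-20}$. We will choose a constant $K_0\ge1$, depending only on $k$ and $q$, and a scale $R\in[L_0^4,L_0^8]$. Let $N$ be the largest integer with $K_0D_N^2\le R$. Then $R\le4K_0D_N^2$, and $N\ge n$ for small $\delta$. Take the corresponding orbit $(\tilde z_j)$, and define $\theta_2$ by $\zeta(\theta_2)=\tilde z_0$. We have
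\begin{align}
|\theta_2-\theta_1|\le C/D_N,\qquad W_N\ge D_N^{-\gamma}\ge R^{-\gamma/2}.
\label{eq:gap}
\end{align}
Note that $\nu$ does not depend on the choice of $R$.

Let $v_2$ be the function $v$ under $\theta_2$. Put $\Xi=\cR+v_2(X(\sigma))$ and
\begin{align*}
\Delta(x)=\E_x^{\theta_2}\Xi-\E_x^{\theta_1}\Xi=v_2(x)-\E_x^{\theta_1}\Xi.
\end{align*}
Telescoping over the stages of a cycle, which Proposition \ref{prop3}(a) justifies, gives
\begin{align}
w(\theta_2,r)-w(\theta_1,r)=\sum_x\nu(x)\Delta(x).
\label{eq:diff}
\end{align}
This is a version of the perturbation identity of \citet{S}. Since $Q(\theta_2)v_2=-r$ away from $0$, Dynkin's formula also gives
\begin{align}
\Delta(x)=(\theta_2-\theta_1)\,\E_x^{\theta_1}\int_0^\sigma I(F(X(t))=F_*)\big(v_2(X(t)+u_5)-v_2(X(t))\big)\,dt.
\label{eq:dynkin}
\end{align}
We divide the sum (\ref{eq:diff}) into three parts.

\medskip\noindent\emph{Negligible states.} By (\ref{eq:dynkin}), $\Delta(x)=0$ unless the label of $x$ is $4$ or $G_0$, and in all cases $\Delta(x)=O(R^{-1/2}|x|^{\kappa+1})$. If $x$ is clean with label $G_0$, then queues $7$ and $8$ are busy on $[|x|^a,\sigma]$ w.o.p., so that $\Delta(x)=O(R^{-1/2}|x|^{\kappa+a})$. Consider together the states that are not clean, the clean states with label $G_0$, and the clean states with label $4$ and $x_4<L_0$. By parts (a) and (b) of Proposition \ref{prop3}, they contribute $O(L_0R^{-1/2})=O(R^{-1/4})$ to (\ref{eq:diff}).

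\medskip\noindent\emph{Large backlogs.} From now on, $x$ is clean with label $4$, and $L=x_4\ge L_0$. Let $J$ and $\tilde J$ be the largest integers with $D_J\le L^{1/2}$ and $\tilde D_{\tilde J}\le L^{1/2}$. Both are $O(\log L)$. Both are at least $2n+5$, because $2^{2n+5}\le32\delta^{-7}\le L_0^{1/2}$. Put
\begin{align*}
h(\theta)=\psi(\theta)+\rho(\theta)^\kappa H_0(\zeta(\theta)).
\end{align*}
Under $\theta_1$, Proposition \ref{prop2} shows that w.o.p. $X(\sigma)$ is clean with label $G_0$, and that its content $y'$ in $G_0$ satisfies $L/2\le|y'|\le2L$. On this event, both $z(y')-z_0$ and $|y'|/L-\rho(\theta_1)$ have $L^2$ norm at most $CL^{-1/2}$. The same holds under $\theta_2$, with $\tilde z_0$ and $\rho(\theta_2)$. The maps $q_j,T_j,\phi_j$ do not depend on $\theta$, so Proposition \ref{prop5} applies to $v_2$ along either orbit. Since $W_J,\tilde W_{\tilde J}\ge L^{-\gamma/2}$, we obtain
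\begin{align}
\begin{aligned}
\|\Xi-L^\kappa h(\theta_1)\|_2&\le CL^\kappa W_J&&\text{under }\theta_1,\\
\|\Xi-L^\kappa h(\theta_2)\|_2&\le CL^\kappa\tilde W_{\tilde J}&&\text{under }\theta_2.
\end{aligned}
\label{eq:L2}
\end{align}
Proposition \ref{prop4} and (\ref{eq:gap}) give
\begin{align*}
h(\theta_2)-h(\theta_1)\ge0.9W_N-C/D_N\ge W_N/2.
\end{align*}

Suppose that $L>R$. Then $J-N$ and $\tilde J-N$ are at least $\frac12\log_2K_0-C$. None of the constants $C$ so far depends on $K_0$. By (\ref{eq:WD}), we can therefore fix $K_0$ so that both right sides of (\ref{eq:L2}) are at most $L^\kappa W_N/8$. Hence
\begin{align}
\Delta(x)\ge\tfrac14L^\kappa W_N\qquad\text{for }L>R.
\label{eq:large}
\end{align}

\medskip\noindent\emph{Intermediate backlogs.} Suppose that $L_0\le L\le R$. Let $\Lambda$ be the likelihood ratio of $\theta_2$ with respect to $\theta_1$, for the path on $[0,3L]$. Then $\Lambda^2$ equals the likelihood ratio of $\theta_2^2/\theta_1$ with respect to $\theta_1$, multiplied by $\exp(t_*(\theta_2-\theta_1)^2/\theta_1)$, where $t_*$ is the time spent with $F=F_*$. So
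\begin{align*}
\E_x^{\theta_1}(\Lambda-1)^2\le\exp\big(3L(\theta_2-\theta_1)^2/\theta_1\big)-1\le CL/R.
\end{align*}
Under both parameters, $\sigma\le3L$ w.o.p. The Cauchy--Schwarz inequality and (\ref{eq:L2}) then give
\begin{align*}
|\Delta(x)|&\le\big|\E_x^{\theta_1}[(\Lambda-1)(\Xi-L^\kappa h(\theta_1));\sigma\le3L]\big|+O(L^{-10})\\
&\le CL^\kappa W_J(L/R)^{1/2}+O(R^{-1}).
\end{align*}
By (\ref{eq:WD}), $W_J\le CW_N(R/L)^{\gamma/2}$, whether or not $J\le N$. Therefore
\begin{align}
|\Delta(x)|\le C_*L^\kappa W_N(L/R)^{1/4}\qquad\text{for }L_0\le L\le R,
\label{eq:mid}
\end{align}
where $C_*$ depends only on $k$ and $q$.

\medskip\noindent\emph{Choice of scale.} Put
\begin{align*}
\Sigma_+(R)=\sum_{L>R}\bar\nu(L),\qquad\Sigma_-(R)=\sum_{L\le R}\bar\nu(L)(L/R)^{1/4}.
\end{align*}
Combining (\ref{eq:diff}), (\ref{eq:large}), and (\ref{eq:mid}), we have
\begin{align}
w(\theta_2,r)-w(\theta_1,r)\ge W_N\big(\tfrac14\Sigma_+(R)-C_*\Sigma_-(R)\big)-O(R^{-1/4}).
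\label{eq:combine}
\end{align}
Since $C_*$ does not depend on $a$, we may fix $a\le\gamma$ with $24a<1/(1+8C_*)$. We claim that $8C_*\Sigma_-(R)\le\Sigma_+(R)$ for some $R\in[L_0^4,L_0^8]$.

Indeed, the function
\begin{align*}
\Sigma(R)=\Sigma_+(R)+\Sigma_-(R)=\sum_L\bar\nu(L)\min(1,L/R)^{1/4}
\end{align*}
is $O(1)$ and locally Lipschitz, and $R\,\Sigma'(R)=-\Sigma_-(R)/4$ for non-integer $R$. If the claim fails, then $\Sigma\le(1+8C_*)\Sigma_-$ throughout $[L_0^4,L_0^8]$. Integrating gives $\Sigma(L_0^8)=O(L_0^{-1/(1+8C_*)})$. But $\Sigma(L_0^8)\gtrsim L_0^{-24a}$ by Proposition \ref{prop3}(d). This is a contradiction for small $\delta$.

For the $R$ just found, the first term on the right of (\ref{eq:combine}) is at least $W_N\Sigma_+(R)/8\gtrsim R^{-\gamma/2-3a}$. Since $a\le\gamma$ and $\delta^{-80}\le R\le\delta^{-160}$, we conclude that
\begin{align*}
w(\theta_2,r)-w(\theta_1,r)\ge R^{-4\gamma}\ge\delta^{640\gamma}=\delta^{0.64\beta}
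\end{align*}
for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(b) and (c)]
Apply Proposition \ref{prop6} to the interval between $\theta_0$ and $\theta_0\pm\delta$. One of the two points, say $\theta$, satisfies
\begin{align}
|w(\theta,r)-w(\theta_0,r)|\ge\tfrac12\delta^{0.64\beta}.
\label{eq:final}
\end{align}
The identities (\ref{eq:diff}) and (\ref{eq:dynkin}) hold for any two parameter values, and for any bounded reward $f$ in place of $r$. (The reward earned at $0$ does not depend on $\theta$.) In view of Proposition \ref{prop3}(a), they show that $w(\cdot,f)$ is Lipschitz whenever $\E_x\int_0^\tau|f(X(t))|\,dt=O(|x|^{k})$ for $x\ne0$.

If $k\ge1$, this applies to $f=e$. Since $w(\cdot,r)=\alpha\,w(\cdot,e)$ and both factors are bounded, the left side of (\ref{eq:final}) is $O(|\alpha(\theta)-\alpha(\theta_0)|+\delta)$. This gives (b).

If $k=0$, then $w(\cdot,e)-w(\cdot,r)$ is the mean holding time at $0$, so (\ref{eq:final}) also holds with $e$ in place of $r$. Let $f$ be the indicator of $y$. The expected time spent at $y$ before $\tau$ is bounded uniformly in the initial state, so $w(\cdot,f)$ is Lipschitz. Since $w(\cdot,e)=w(\cdot,f)/\pi(\cdot,y)$ and $\pi(\cdot,y)$ is bounded below near $\theta_0$, we obtain (c) in the same way. Part (b) follows from $\alpha=1-\pi(\cdot,0)$.
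\end{proof}

\section{Implications for Computing Equilibrium Gradients}

We now return to the question raised in the Introduction. Fix $\omega\in U$ and let $\theta$ vary as before. Let $K$ be a finite set containing $0$, and let $\lambda(x)$ be the total jump rate at $x$. Let $P$ and $P'$ be the restrictions to $S-K$ of the transition matrix of the embedded jump chain and of its derivative at $\theta_0$. The error bounds of \citet{MG} for $w(\theta_0,f)$ use a finite non-negative solution $v$ of the first inequality below. Their bounds for its derivative also use a finite non-negative solution $\tilde v$ of the second:
\begin{align}
Pv\le v-f/\lambda,\qquad P\tilde v\le\tilde v-|P'|v.
\label{eq:MG}
\end{align}

\begin{theorem}\label{thm2}
\begin{enumerate}
\item[(a)] For every $\omega\in U$ and every $K$, the first inequality of (\ref{eq:MG}) has solutions of polynomial growth for $f=r$ and $f=e$. For $f=r$, the two inequalities have no joint solution.
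\item[(b)] Let $(\hat\alpha_n)$ be any sequence of continuously differentiable functions of $\theta$ that converges pointwise to $\alpha$, such as $(\alpha_n)$. Then $\sup_n|\hat\alpha_n'(\theta)|=\infty$ for all $\theta$ in a dense $G_\delta$ set.
\item[(c)] The local minimizers of $\theta\mapsto\alpha(\theta)$ are dense.
\end{enumerate}
\end{theorem}

\begin{proof}
The expected cumulative rewards up to time $\tau$ solve the first inequality, and Proposition \ref{prop3}(a) bounds their growth. Suppose that $v$ and $\tilde v$ solve both inequalities for $f=r$. Then $v$ dominates the expected reward earned before hitting $K$. Since the jumps and rates are bounded, $v(x)$ is at least a positive multiple of $|x|^\kappa$ for large $|x|$. Also, $P'(x,x+u_5)$ is bounded below by a positive constant when $F(x)=F_*$ and $|x|$ is large.

It follows from the second inequality that the integral of $I(F(X)=F_*)|X|^\kappa$, up to the hitting time of $K$, has a finite mean from every state outside $K$. A cycle makes a finite expected number of exits from $K$, each to one of finitely many states. So this integral also has a finite mean over a cycle.

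On the other hand, start from a clean state with label $4$ and $x_4=L$. W.o.p., $X_4\ge L/2$ on $[0,L/3]$, and queues $5$ and $6$ are busy on $[|x|^a,L/3]$. By (\ref{eq:mart}), $Z=0$ for at least half of this time. So the stage contributes at least a constant multiple of $L^{\kappa+1}$. But $\sum_LL\bar\nu(L)=\infty$ by Proposition \ref{prop3}(d). This contradiction proves (a).

As for (b), each set $\{\theta:\sup_n|\hat\alpha_n'(\theta)|\le l\}$ is closed. If it contained an interval, then $\alpha$ would be Lipschitz there, contrary to Theorem \ref{thm1}(b). Baire's theorem now gives (b).

Finally, a continuous function with no local minimizer in an open interval is monotone on some subinterval, and hence is differentiable somewhere. This proves (c).
\end{proof}

\begin{remark}
We do not claim that ten is the smallest possible number of queues, and we have not tried to make $U$ large. The construction uses arrival rates that respond to the set of idle servers. It leaves open whether the same behavior occurs in networks with fixed arrival rates and static priorities.
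\end{remark}

\end{document}
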